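\documentclass[12pt]{article}
\usepackage{natbib,amsmath,amssymb}
\usepackage[margin=2.7cm]{geometry}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newcommand{\one}{\mathbf{1}}

\begin{document}

\title{Covenant Accounting Adjustment When the Covenant Is Also Negotiated}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Gao, Jiang, and Lu (2026) show that a manager who privately finds an error in a covenant's accounting rule corrects false alarms but may hide undue optimism. They fix the covenant, give silence a single price, and take errors to be symmetric or binary. We let the borrower or the lender propose the covenant along with the face value, and we allow an arbitrary distribution of nonzero errors. Assuming that the default report is useful on average, that the project is viable without a covenant, and that limited liability does not bind, we characterize the disclosure rules of all perfect Bayesian equilibria by a cutoff and two inequalities. We show that (1) errors that the proposer strictly prefers to disclose under the fixed covenant are disclosed in every equilibrium; (2) with symmetric or binary errors, the fixed-covenant outcome ceases to be an equilibrium when renegotiation is cheap, and concealment vanishes with the renegotiation cost; and (3) with symmetric errors, the manager searches excessively even when he conceals nothing.
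\end{abstract}

\noindent Key words: covenant accounting; voluntary disclosure; signaling; control rights

\section{Introduction}

Loan agreements often rewrite GAAP before using it in covenants \citep{leftwich,li,dyreng}. The same negotiation also settles how much depends on the resulting numbers. A borrower who cannot convince a lender that an accounting rule is sound can offer a contract that relies less on the rule.

\citet{gjlA} explain which accounting adjustments are made when the covenant is given. A manager may privately discover that the default rule produces false alarms or undue optimism, and he chooses whether to have it corrected. Their main result (Propositions 1 and 2) is that he corrects all false alarms and only small undue optimism errors. Errors are symmetrically distributed, and the threshold is shown to be unique when renegotiation is cheap. A revision \citep{gjlB} uses two possible errors with arbitrary probabilities, covers all renegotiation costs, and adds an informed lender. In the main models of both versions, the lender takes control exactly after a bad report, and all silent types sign one break-even contract. Both versions predict that concealment is greatest when renegotiation is cheapest.

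An uninformed manager who signs that contract pays for the errors that informed managers hide, so he has a reason to offer different terms. Does the asymmetry in adjustments survive when he can do so? How much can still be concealed?

We answer both questions for any joint distribution of the two kinds of error, provided that the default rule is imperfect with probability one. Either party may be the proposer. The proposer chooses a face value and any allocation of control contingent on the report. We assume that the default report is useful on average, that the project is viable without a covenant, and that limited liability does not bind.

Our main result, Proposition \ref{main}, is a necessary and sufficient condition for a disclosure rule to arise in a perfect Bayesian equilibrium, mixed equilibria included. The proposer must withhold the errors whose value to him exceeds a cutoff. The premium needed to cover the silent types under the standard covenant must then satisfy two bounds. It cannot exceed the cutoff, and it cannot exceed the premium at which an uninformed proposer would drop the covenant.

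The first bound makes the asymmetry robust. In both error specifications of Gao, Jiang, and Lu, the manager corrects false alarms in \emph{every} equilibrium. This bound also holds for menus and other bargaining procedures, as long as bad reports do not reduce the lender's control and the payoffs from disclosure are unchanged.

The second bound changes the role of renegotiation costs. A contract without a covenant can be priced without knowing the error, and its only drawback is more renegotiation. When renegotiation is cheap, uninformed managers will therefore pay almost nothing to stay in the pool. In both specifications, the fixed-covenant outcome then fails to be an equilibrium, and concealment tends to zero in all equilibria. With symmetric errors, maximal concealment first rises with the renegotiation cost, and it falls only once the fixed-covenant outcome has become sustainable.

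We also complete the fixed-covenant analysis of symmetric errors. The threshold is unique and interior at every renegotiation cost, and we determine the four comparative statics that \citet{gjlA} report as ambiguous. We give the exact condition under which an informed lender corrects all undue optimism.

\subsection{Related literature}

The closest papers are the two versions just described. The project, the renegotiation payoffs, and the distinction between the production and redistribution effects of disclosure are theirs, and they build on \citet{ab}. Their equilibrium is our benchmark in Section \ref{bench}.

The disclosure friction comes from \citet{dye} and \citet{jk}. \citet{kls} prove uniqueness in that setting under a constant concealment cost. Lemma \ref{fixed} is a simple analogue with a type-dependent cost. The monotonicity of the silent pool's mean that we use in Proposition \ref{cases} is familiar from \citet{adk}. \citet{bch} study general random disclosure costs and show that adding a costly unverified message yields a fully revealing equilibrium. Our full-disclosure equilibrium has the same logic. Our contribution is to find all equilibrium disclosure rules when the signal is the covenant itself.

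The idea that signaling can make contracts less contingent is due to \citet{ag} and \citet{spier}. \citet{gz} study covenant design under adverse selection. Bounding an informed proposer's payoff by what he can obtain under any belief follows \citet{mt}. Excessive search before contracting appears in \citet{shavell}, \citet{tirole}, and \citet{pt}.

Section \ref{model} sets up the game, and Section \ref{prelim} derives payoffs and benchmarks. Section \ref{results} characterizes disclosure, and Section \ref{effortsec} turns to effort. Sections \ref{implications} and \ref{conclusion} give implications and closing remarks. The appendix contains the proofs.

\section{The model}\label{model}

A manager without wealth needs $K$ from a lender. Both are risk neutral. The state $\theta$ is $G$ with probability $\pi\in(0,1)$ and $B$ otherwise. The project yields $Y$ with probability $\gamma_\theta$, where $0\le\gamma_B<\gamma_G<1$. When it does not, it yields $y\in(0,Y)$ if it was restructured and nothing if it was continued. Continuation gives the manager a private benefit $X$. The losses from taking the wrong action are
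\[
L_G=X-(1-\gamma_G)y>0,\qquad L_B=(1-\gamma_B)y-X>0 .
\]

With a face value $D\in(y,Y)$, the manager always wants to continue and the lender always wants to restructure. If the wrong party has control, they renegotiate. A fraction $\kappa\in(0,1)$ of the gain $L_\theta$ is lost, and the manager receives a share $\tau\in[0,1]$ of the rest. We write
\[
\alpha=\tau(1-\kappa),\qquad \beta=\alpha+\kappa\le1,\qquad \bar\gamma=\pi\gamma_G+(1-\pi)\gamma_B .
\]

Contracts can refer only to a report $r\in\{g,b\}$. The \emph{error} of the default accounting rule is $e=(w,z)$, where $w=\Pr(b\mid G)$ measures false alarms and $z=\Pr(g\mid B)$ measures undue optimism. The error is independent of $\theta$. It has an arbitrary distribution on $\{w,z\ge0,\ w+z\le1\}$ with $\Pr(e=0)=0$. Two special cases will recur.
\begin{itemize}
\item In the \emph{symmetric model} \citep{gjlA}, $\pi=1/2$ and $L_G>L_B$. A variable $x$ has an even density $f$ with support $[-1,1]$. The error is $(x,0)$ if $x>0$ and $(0,-x)$ if $x<0$.
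\item In the \emph{binary model} \citep{gjlB}, the error takes two values, one of the form $(w,0)$ and one of the form $(0,z)$.
\end{itemize}

A \emph{covenant} is a pair $q=(q_g,q_b)\in[0,1]^2$, where $q_r$ is the probability that the lender obtains control after report $r$. Its \emph{sensitivity} is $\delta=q_b-q_g$. The \emph{standard covenant} is $(0,1)$.

One party is the proposer and the other is the responder. The responder accepts an offer if and only if her expected payoff is at least her reservation value. That value is $K$ for the lender and $U_0$ for the manager, with $U_0=0$ when the manager proposes. Events unfold in this order.
\begin{itemize}
\item At date 0, the proposer privately learns $e$ with probability $p\in(0,1)$, independently of $e$ and $\theta$.
\item At date 1, an informed proposer may verifiably disclose $e$, in which case a perfect rule replaces the default rule. With or without disclosure, he then offers $(q,D)$. Rejection leaves both parties with their reservation values.
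\item At date 2, the report assigns control. The parties observe $\theta$ and renegotiate if needed.
\item At date 3, cash flows are paid.
\end{itemize}

An \emph{equilibrium} is a perfect Bayesian equilibrium in measurable strategies, with the acceptance rule above. The proposer may mix. After an unexpected silent offer, the responder may hold any belief over the uninformed type and the errors in the support. We take $p$ as given until Section \ref{effortsec}.

\subsection{Discussion of model assumptions}

Random control represents covenants of intermediate strength. We use it only to construct equilibria. The necessary conditions in Proposition \ref{main} hold, by the same proof, if covenants must be deterministic.

As in the earlier work, the face value does not depend on the report. Evidence is presented in full or not at all, and only before signing. \citet{gjlB} report extensions to error-free rules, costly verification, and intermediate ex-ante bargaining power, which we do not treat.

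\section{Preliminary analysis}\label{prelim}

\subsection{The allocation of control rights}

Under the standard covenant, the error $e$ causes an expected renegotiation cost $\kappa m(e)$, where
\[
m(e)=\pi L_Gw+(1-\pi)L_Bz .
\]
At a given face value, losing control in state $G$ costs the manager $X-\alpha L_G$, and keeping it in state $B$ earns him $X+\alpha L_B$. The error therefore changes the payoffs of the manager and the lender by
\begin{align*}
u_M(e)&=(1-\pi)(X+\alpha L_B)z-\pi(X-\alpha L_G)w,\\
u_L(e)&=-u_M(e)-\kappa m(e)=\pi(X-\beta L_G)w-(1-\pi)(X+\beta L_B)z .
\end{align*}
Since $L_G<X$, false alarms favor the lender and undue optimism favors the manager.

Let $u$ be the proposer's function, either $u_M$ or $u_L$. The responder's loss from the error is then
\[
\ell(e)=u(e)+\kappa m(e).
\]
We write $\bar e,\bar u,\bar\ell,\bar m$ for prior means, and $u_{\max},\ell_{\max}$ for maxima over the support. Note that $\bar m>0$.

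Giving control unconditionally to the better-suited party costs $\kappa m_0$, where
\[
m_0=\min\{\pi L_G,(1-\pi)L_B\}.
\]
For $\delta\in[0,1]$, let $q^\delta$ apply the standard covenant with probability $\delta$ and this unconditional allocation otherwise. We call $q^0$ the contract without a covenant. Let $N$ be the first-best joint payoff less both reservation values. We maintain two assumptions.

\begin{assumption}\label{a1}
$\bar m<m_0$.
\end{assumption}

\begin{assumption}\label{a2}
$N>\kappa m_0$. For every covenant and belief, the face value that makes the responder indifferent lies in $(y,Y)$, and renegotiation transfers are feasible.
\end{assumption}

Assumption \ref{a1} says that, under the prior, following the report is better than ignoring it. Gao, Jiang, and Lu also restrict attention to this case. Assumption \ref{a2} says that the project is viable without a covenant and that limited liability does not bind.\footnote{When the manager proposes, $y+\pi L_G<K<\bar\gamma Y$ gives the conditions on $N$ and on face values. Indeed, $N>\pi X>m_0$, and the lender expects $\bar\gamma D$ plus an amount between $0$ and $(1-\bar\gamma)y+\pi L_G$.}

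After disclosure, the proposer obtains the whole surplus $N$ by offering the standard covenant at the face value $D_1$ that makes the responder indifferent. We measure payoffs relative to this outcome, so rejection gives him $-N$. We describe an offer as $o=(q,s)$, where the \emph{premium} $s$ is $\bar\gamma(D-D_1)$ if the manager proposes and $\bar\gamma(D_1-D)$ if the lender does.

Under the default rule and covenant $q$, the probabilities of misallocating control in states $G$ and $B$ are
\[
e^q=(q_g,\,1-q_b)+\delta e .
\]
The functions $u,\ell,m$ are linear, and $q_g+(1-q_b)=1-\delta$. These observations prove the following lemma.

\begin{lemma}\label{payoffs}
An accepted silent offer $o$ gives the proposer $U(e,o)=u(e^q)-s$ and the responder $S(e,o)=s-\ell(e^q)$. If the proposer is uninformed, these are evaluated at $\bar e$. Moreover,
\begin{align}
U(e,o)&=U(\bar e,o)+\delta\,(u(e)-\bar u),\label{slope}\\
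S(e,o)&=-U(e,o)-\kappa m(e^q),\label{sum}\\
m(e^q)&\ge(1-\delta)m_0+\delta m(e),\label{waste}
\end{align}
with equality in \eqref{waste} when $q=q^\delta$.
\end{lemma}

\subsection{Fixed-covenant benchmark}\label{bench}

A \emph{withholding rule} $\omega$ gives the probability $\omega(e)$ that a proposer who has learned $e$ stays silent. Statements about such rules hold almost surely. A rule has \emph{cutoff} $\sigma\in\mathbb R$ if $\omega=1$ on $\{u>\sigma\}$ and $\omega=0$ on $\{u<\sigma\}$. If all silent types use the standard covenant, the responder breaks even at the premium
\[
P(\omega)=\frac{(1-p)\bar\ell+pE[\omega\ell]}{1-p+pE[\omega]} .
\]
A \emph{benchmark outcome} is a rule $\omega$ that has cutoff $P(\omega)$. This is the equilibrium notion of Gao, Jiang, and Lu. Define
\[
\Psi(s)=(1-p)(s-\bar\ell)+pE\big[(s-\ell)\one\{u>s\}\big].
\]

\begin{lemma}\label{fixed}
A benchmark outcome exists, and every benchmark outcome has the premium
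\[
s^*=\min\{s:\Psi(s)\ge0\}\ge\bar\ell .
\]
Any rule with cutoff $\sigma$ and $P(\omega)\le\sigma$ has $\sigma\ge s^*$. Finally, $s^*\ge0$ if and only if
\begin{equation}\label{sign}
(1-p)\bar\ell+pE\big[\ell\,\one\{u\ge0\}\big]\ge0 .
\end{equation}
\end{lemma}

\section{Main results}\label{results}

\subsection{The proposer's error disclosure strategy}

An uninformed proposer receives $\bar u-s$ under the standard covenant, and he can secure $-\kappa m_0$ without a covenant. He is indifferent between the two at the premium
\[
\hat s=\bar u+\kappa m_0>\bar\ell .
\]

\begin{proposition}\label{main}
Under Assumptions \ref{a1} and \ref{a2}, a withholding rule $\omega$ arises in equilibrium if and only if it has a cutoff $\sigma$ such that
\begin{equation}\label{char}
P(\omega)\le\sigma\qquad\text{and}\qquad P(\omega)\le\hat s .
\end{equation}
\end{proposition}

The responder loses money on every type who withholds, because he obtains at least his disclosure payoff while some surplus is wasted. Such a type must therefore copy an offer of the uninformed type. Among those offers he picks the most sensitive, so one cutoff describes disclosure even when many contracts are signed.

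A weaker covenant shrinks the redistribution effect that rewards silence and adds to the waste. It can therefore only raise the cutoff above the break-even premium, which explains the first inequality. The second says that the uninformed type must be willing to subsidize those who copy him.

To state the consequences, let $V=E[(u-\bar u)^+]$ measure the dispersion in the error's value to the proposer.

\begin{proposition}\label{cons}
\begin{enumerate}
\item[(a)] Errors with $u(e)<s^*$ are disclosed in every equilibrium. Under \eqref{sign}, these include all errors that hurt the proposer.
\item[(b)] Some equilibrium has full disclosure. An equilibrium with a positive probability of withholding exists if and only if $u_{\max}>\bar\ell$.
\item[(c)] A benchmark outcome arises in equilibrium if and only if $s^*\le\hat s$. This holds when $p$ is small enough, and it fails when $\kappa m_0<pV$.
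\item[(d)] If $V>0$, then in every equilibrium the probability that an error is found and withheld satisfies
\[
pE[\omega]\le\kappa m_0/V .
\]
\end{enumerate}
\end{proposition}

In the symmetric and binary models, $V$ has a positive limit as $\kappa\to0$. Part (c) then rules out the benchmark for small $\kappa$, and part (d) shows that concealment vanishes uniformly over equilibria and over $p$.

Part (a) does not depend on take-it-or-leave-it offers.

\begin{proposition}\label{protocol}
Suppose instead that a silent proposer chooses from an arbitrary set of lotteries over contracts with $\delta\ge0$, the same set for all types. Suppose that disclosure payoffs are unchanged, that every type chooses optimally, and that the responder's expected surplus after silence is nonnegative. Then the withholding rule has a cutoff $\sigma\ge s^*$ with $P(\omega)\le\sigma$.
\end{proposition}

\subsection{False alarms and undue optimism}

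Consider the symmetric model with the manager as proposer. Put
\[
M=\int_0^1zf(z)\,dz,\qquad C_1=\frac{X+\beta L_B}{2},\qquad C_2=\frac{X+\alpha L_B}{2}.
\]
Then $m_0=L_B/2$, $\bar m=M(L_G+L_B)/2$, $\bar u=\alpha\bar m$, and $\bar\ell=\beta\bar m$. Undue optimism of size $z$ has $u=C_2z$ and $\ell=C_1z$. For $t\in[0,1]$, define
\begin{align*}
H(t)&=(1-p)(C_2t-\bar\ell)-p\int_t^1(C_1z-C_2t)f(z)\,dz,\\
J(t)&=(1-p)\kappa(m_0-\bar m)-p\int_t^1(C_1z-\hat s)f(z)\,dz .
\end{align*}

\begin{proposition}\label{cases}
\begin{enumerate}
\item[(a)] Let the manager propose in the symmetric model. For every $\kappa$, the function $H$ has a unique zero $t^*$, which lies in $(0,1)$ and is the benchmark threshold. The equilibrium rules are exactly those that disclose all false alarms and withhold undue optimism if and only if $z>t$, where
\[
t\in[\underline t,1],\qquad \underline t=\min\{t\in[t^*,1]:J(t)\ge0\}<1 .
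\]
\item[(b)] Let the lender propose in the symmetric model, and put
\[
p_0=\frac{\alpha(L_G+L_B)}{X+\alpha L_B}<1 .
\]
If $p\ge p_0$, undue optimism is disclosed in every equilibrium. If $p<p_0$, the benchmark withholds all false alarms and all sufficiently small undue optimism errors. For $p$ small enough, the benchmark is also an equilibrium outcome.
\item[(c)] In the binary model, let $e^+$ be the error that favors the proposer, and let $\mu$ be its probability. The other error is disclosed in every equilibrium. The equilibrium values of $\omega(e^+)$ form the interval $[0,\bar\omega]$, where
\[
\bar\omega=\min\left\{1,\ \frac{(1-p)\,(u(e^+)-\bar\ell)^+}{p\mu\kappa\, m(e^+)},\ \frac{(1-p)\kappa(m_0-\bar m)}{p\mu\,(\ell(e^+)-\hat s)^+}\right\}.
\]
The last term is read as $\infty$ if its denominator is zero.
\end{enumerate}
\end{proposition}

The threshold $x^*$ of \citet{gjlA} equals $-t^*$. Parts (a) and (b) correct two informal remarks in that paper. The full-disclosure corner suggested there for large $\kappa$ never occurs in the benchmark. Also, an informed lender need not behave as the mirror image of an informed manager. When $\tau>0$, errors benefit the manager on average through his renegotiation rents. He may then accept a higher face value after silence, which makes small undue optimism errors worth hiding.

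In part (c), the minimum of the first two terms is the benchmark probability studied by \citet{gjlB}. It equals one for small $\kappa$. The third term comes from covenant choice and makes $\bar\omega$ of exact order $\kappa$ as $\kappa\to0$. The rate in Proposition \ref{cons}(d) therefore cannot be improved.

\subsection{Comparative statics of the disclosure threshold}

In this subsection the manager proposes in the symmetric model, and parameters vary within the range allowed by our assumptions. We begin with the benchmark. The function
\[
I(t)=(1-p)t-p\int_t^1(z-t)f(z)\,dz
\]
increases strictly from a negative value at $t=0$ to $1-p$ at $t=1$. Let $\hat t\in(0,1)$ solve $I(\hat t)=(1-p)\bar m/m_0$, and put
\[
\Gamma=(1-p)\bar m\Big(\frac{X}{L_B}-\kappa\Big)-p\kappa m_0\int_{\hat t}^1zf(z)\,dz .
\]
Neither $\hat t$ nor $\Gamma$ depends on $\tau$.

\begin{proposition}\label{cs}
For every symmetric density and every $\kappa$, the benchmark threshold $x^*=-t^*$ moves as follows, with nonzero signs denoting strict monotonicity.
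\begin{center}
\begin{tabular}{|c|c|c|c|c|c|c|c|}\hline
&$\gamma_G$&$\gamma_B$&$y$&$X$&$\tau$&$\kappa$&$p$\\\hline
$x^*$&$-$&$+$&$-$&$+$&$-\operatorname{sign}\Gamma$&$-$&$-$\\\hline
\end{tabular}
\end{center}
Other parameters being fixed, $\Gamma>0$ when $\kappa$ is small, and $\Gamma<0$ when $p$ is close to one.
\end{proposition}

\citet{gjlA} sign the effects of $\gamma_B$, $y$, $X$, and $\tau$ for a uniform density and small $\kappa$. The first three signs hold in general. The fourth reverses, for every density, when the manager is sufficiently likely to be informed.

We next consider the equilibrium with the most concealment.

\begin{proposition}\label{hump}
There is $\bar\kappa\in(0,1]$ with the following properties. On $(0,\bar\kappa)$, the threshold $\underline t$ exceeds $t^*$, decreases strictly in $\kappa$, and tends to one as $\kappa\to0$. On $(\bar\kappa,1)$, it equals $t^*$ and increases strictly. If $p$ is small enough, then $\bar\kappa<1$.
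\end{proposition}

Costlier renegotiation makes an informed manager more willing to correct an error. It also makes an uninformed manager less willing to abandon the covenant, which leaves more room to hide. The second force determines maximal concealment below $\bar\kappa$, and the first determines it above.

\section{The proposer's effort choice}\label{effortsec}

Now let the proposer choose $p$ privately at cost $c(p)$. The cost is continuously differentiable and strictly convex, with $c'(0)=0$ and $c'(p)\to\infty$ as $p\to1$. If findings were public, the parties would use the standard covenant whether or not they found the error. First-best effort therefore solves $c'(p^{FB})=\kappa\bar m$.

\begin{proposition}\label{effort}
An equilibrium with effort $p^*\in(0,1)$ exists. In every such equilibrium,
\[
\kappa\bar m\le c'(p^*)\le\kappa m_0/p^* .
\]
If $u_{\max}>\bar\ell$, then $p^*>p^{FB}$. This condition always holds when the manager proposes in the symmetric model.
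\end{proposition}

\citet{gjlA} trace excessive search to the option to conceal. Here it persists in equilibria where nothing is concealed. An uninformed proposer must accept costly terms to keep informed types from copying him, and finding the error spares him that cost.

\section{Relation to the empirical literature and implications}\label{implications}

\citet{gjlA} relate the correction of false alarms to the expense exclusions documented by \citet{dyreng}. Proposition \ref{cases} shows that this prediction does not depend on the choice of equilibrium or on holding the covenant fixed.

Predictions about renegotiation costs need more care. Where renegotiation is cheap, our model predicts little concealment and, in the equilibria we construct, weak covenants on unadjusted numbers. Tests that use syndicate size as a proxy for these costs should therefore treat covenant strength and accounting adjustments as jointly determined.

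\section{Conclusion}\label{conclusion}

When the covenant is negotiated along with the accounting rule, a cutoff and two inequalities describe all equilibrium disclosure rules. In the symmetric and binary models the manager still corrects false alarms, but concealment is limited by the cost of doing without the covenant. We have not selected among the equilibria, and we leave report-contingent face values and partial disclosure open.

\appendix
\section{Proofs}

\subsection{Proof of Lemma \ref{fixed}}

Since $\ell\ge u$, the map $s\mapsto(s-\ell)\one\{u>s\}$ is nonpositive, nondecreasing, and right-continuous for each $e$. Hence $\Psi$ is strictly increasing and right-continuous. It is negative below $\bar\ell$ and nonnegative at $\ell_{\max}$, so $s^*$ exists and $s^*\ge\bar\ell$. The left limit $\Psi(s-)$ is obtained by replacing $\{u>s\}$ with $\{u\ge s\}$.

If $\omega$ has cutoff $s$, then
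\[
(1-p+pE[\omega])\,(s-P(\omega))=\Psi(s)-p\kappa E\big[\omega m\one\{u=s\}\big].
\]
As $\omega$ varies on $\{u=s\}$, the right side ranges over $[\Psi(s-),\Psi(s)]$. This interval contains zero exactly when $s=s^*$. The identity also shows that $P(\omega)\le s$ implies $\Psi(s)\ge0$, and so $s\ge s^*$. Finally, $s^*\ge0$ is equivalent to $\Psi(0-)\le0$, which is \eqref{sign}.

\subsection{Proof of Proposition \ref{main}}

Steps 1--3 prove necessity, and Steps 4--5 prove sufficiency.

\subsubsection{Step 1: Bound the uninformed type's loss}

Fix an equilibrium, and let $-\lambda$ be the uninformed type's payoff. The vector $e^{q^0}$ does not depend on $e$. The offer $(q^0,\ell(e^{q^0}))$ is therefore accepted under every belief, and it gives each type $-\kappa m_0>-N$. Thus $\lambda\le\kappa m_0$, and equilibrium offers are accepted.

Let $Q$ be the distribution of the uninformed type's offer. Let $\Lambda$ be the joint measure of $(e,o)$ for informed types who withhold, with total mass $E[\omega]$. Bayes' rule and acceptance give, for every Borel set $A$ of offers,
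\begin{equation}\label{accept}
(1-p)\int_AS(\bar e,o)\,dQ+p\int_{\{o\in A\}}S(e,o)\,d\Lambda\ge0 .
\end{equation}

A withholding type has $U\ge0$, since he could disclose. For $e\ne0$, the coordinates of $e^q$ are nonnegative and sum to $1-\delta(1-w-z)>0$, so $m(e^q)>0$. By \eqref{sum}, $S<0$ holds $\Lambda$-almost everywhere. Inequality \eqref{accept} now has two consequences. First, if $Q(A)=0$, then $\Lambda(o\in A)=0$. Second, $S(\bar e,o)\ge0$ for $Q$-almost every $o$.

For $Q$-almost every offer we also have $U(\bar e,o)=-\lambda$. By \eqref{sum} and \eqref{waste},
\begin{equation}\label{loss}
\kappa m_0\ge\lambda\ge\kappa m(\bar e^q)\ge\kappa\big[m_0-\delta(m_0-\bar m)\big]\ge\kappa\bar m>0 .
\end{equation}
In particular, Assumption \ref{a1} gives $\delta\ge0$ for these offers.

\subsubsection{Step 2: Show that the rule has a cutoff}

If $E[\omega]=0$, then $\sigma=\ell_{\max}$ is a cutoff and $P(\omega)=\bar\ell$ satisfies \eqref{char}. Suppose $E[\omega]>0$, and let $\hat\delta$ be the essential supremum of $\delta$ under $Q$.

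By Step 1 and \eqref{slope}, almost every withholding type receives $\delta(u-\bar u)-\lambda\ge0$ for some $\delta\in[0,\hat\delta]$. Since $\lambda>0$, he has $u>\bar u$ and $\delta>0$. He can copy offers of the uninformed type with sensitivity arbitrarily close to $\hat\delta$, so optimality requires $\delta=\hat\delta$. Hence almost all withholding types use offers in
\[
A=\{o:\delta=\hat\delta,\ U(\bar e,o)=-\lambda\}.
\]
By Step 1, $\eta=Q(A)>0$.

Put $\sigma=\bar u+\lambda/\hat\delta$. An accepted offer in $A$ gives type $e$ the payoff $\hat\delta(u(e)-\sigma)$. Types with $u>\sigma$ therefore withhold, and withholding types have $u\ge\sigma$. Thus $\sigma$ is a cutoff.

\subsubsection{Step 3: Derive the two inequalities}

Define
\[
\xi=\sigma-\frac{1-\hat\delta}{\hat\delta}\,\kappa m_0=\hat s-\frac{\kappa m_0-\lambda}{\hat\delta}\le\min\{\sigma,\hat s\}.
\]
For $o\in A$ and every $e$, including $\bar e$, Lemma \ref{payoffs} gives
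\[
S(e,o)\le-\hat\delta(u(e)-\sigma)-\kappa(1-\hat\delta)m_0-\kappa\hat\delta m(e)=\hat\delta\,(\xi-\ell(e)).
\]
Substituting in \eqref{accept} yields
\[
(1-p)\,\eta\,(\xi-\bar\ell)\ge pE[\omega(\ell-\xi)].
\]
The right side is nonnegative, because withholding types have $\ell\ge u\ge\sigma\ge\xi$. Thus $\xi\ge\bar\ell$, and the inequality remains true with $\eta$ replaced by one. It then reads $P(\omega)\le\xi$, which proves \eqref{char}.

\subsubsection{Step 4: Construct the silent offer}

Let $\omega$ and $\sigma$ satisfy the conditions of the proposition. If $\sigma>\ell_{\max}$, then $\omega=0$ and we may replace $\sigma$ with $\ell_{\max}$. By Lemma \ref{fixed}, we may thus assume $\bar u<\bar\ell\le\sigma\le\ell_{\max}$. Change $\omega$ on a null set so that the cutoff property holds everywhere. Put
\[
\xi=P(\omega),\qquad \delta=\frac{\kappa m_0}{\kappa m_0+\sigma-\xi}\in(0,1],\qquad o^*=\big(q^\delta,\ \delta\xi+(1-\delta)\ell(e^{q^0})\big).
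\]
Let informed types withhold according to $\omega$, and let all silent types offer $o^*$. Since $e^{q^\delta}=(1-\delta)e^{q^0}+\delta e$ and $(1-\delta)\kappa m_0=\delta(\sigma-\xi)$,
\[
S(e,o^*)=\delta(\xi-\ell(e)),\qquad U(e,o^*)=\delta(u(e)-\sigma).
\]
The responder breaks even under Bayes' rule and accepts. Each informed type chooses optimally between $o^*$ and disclosure. The uninformed type loses
\begin{equation}\label{lam}
\lambda=\delta(\sigma-\bar u)=\delta(\xi-\bar u)+(1-\delta)\kappa m_0\le\min\{\ell_{\max}-\bar u,\ \kappa m_0\},
\end{equation}
where we used $\sigma\le\ell_{\max}$ and $\xi\le\hat s$.

\subsubsection{Step 5: Rule out other offers}

After any other silent offer $o'$, with sensitivity $\delta'$, let the responder believe that the proposer has found an error $e'$ maximizing $\delta'\ell$ over the support. A rejected offer yields $-N<-\lambda$ and is unprofitable for all types.

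If $o'$ is accepted, then $S(e',o')\ge0$. Hence
\[
S(e,o')\ge\delta'(\ell(e')-\ell(e))\ge0
\]
for every $e$ in the support and for $\bar e$. By \eqref{sum}, an informed type obtains at most zero. By \eqref{sum} and \eqref{waste}, the uninformed type loses at least
\[
\delta'(\ell(e')-\bar\ell)+\kappa\big[m_0-\delta'(m_0-\bar m)\big].
\]
If $\delta'<0$, this is at least $\kappa m_0$. If $\delta'\ge0$, it equals $\delta'(\ell_{\max}-\bar u)+(1-\delta')\kappa m_0$. In both cases it is at least $\lambda$, by \eqref{lam}. The strategies and beliefs therefore form an equilibrium.

\subsection{Proof of Proposition \ref{cons}}

Part (a) follows from Proposition \ref{main} and Lemma \ref{fixed}.

For (b), the rule $\omega=0$ satisfies \eqref{char} with $\sigma=\ell_{\max}$. If an equilibrium has $E[\omega]>0$, then $\sigma\le u_{\max}$, and $P(\omega)\le\sigma$ gives
\[
(1-p)(\sigma-\bar\ell)\ge pE[\omega(\ell-\sigma)]\ge p\kappa E[\omega m]>0 .
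\]
So $u_{\max}>\bar\ell$. Conversely, suppose $u_{\max}>\bar\ell$. Take a cutoff rule with $E[\omega]=\varepsilon$, mixing at an atom if necessary. As $\varepsilon\downarrow0$, its cutoff tends to $u_{\max}$, while $P(\omega)\to\bar\ell<\min\{u_{\max},\hat s\}$. Hence \eqref{char} holds for small $\varepsilon$.

For (c), a benchmark outcome has cutoff $s^*=P(\omega)$, so \eqref{char} reduces to $s^*\le\hat s$. This holds for small $p$, since $\Psi(\hat s)\to\hat s-\bar\ell>0$ as $p\to0$. For any $p$,
\[
(1-p)(s^*-\bar u)\ge(1-p)(s^*-\bar\ell)=pE[\omega(\ell-s^*)]\ge pE[(u-s^*)^+]\ge p\big(V-(s^*-\bar u)\big).
\]
Thus $s^*\ge\bar u+pV$, which exceeds $\hat s$ when $\kappa m_0<pV$.

For (d), let $h=(u-\bar u)^+$. Since $\sigma>\bar u$, we have $\omega h=\omega(u-\bar u)$. The cutoff property gives $(\omega-E[\omega])\big(h-(\sigma-\bar u)\big)\ge0$, and taking expectations yields $E[\omega h]\ge E[\omega]V$. Therefore
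\[
pE[\omega]V\le(1-p)(\bar\ell-\bar u)+pE[\omega(\ell-\bar u)]=(1-p+pE[\omega])(P(\omega)-\bar u)\le\kappa m_0 .
\]

\subsection{Proof of Proposition \ref{protocol}}

Payoffs are affine in $(q,s)$, so each lottery can be replaced by its mean. By \eqref{slope}, the value of silence to type $e$ is $\Phi(u(e))$, where
\[
\Phi(a)=\sup_o\{U(\bar e,o)+\delta(o)(a-\bar u)\}
\]
and the supremum is over available choices. The function $\Phi$ is finite, convex, nondecreasing, and 1-Lipschitz. Let $\lambda=-\Phi(\bar u)$. The responder earns at most zero on withholding types, so she earns at least zero on the uninformed type. By \eqref{sum} and \eqref{waste}, that surplus is at most $\lambda-\kappa\bar m$. Hence $\lambda>0$.

If $E[\omega]=0$, take $\sigma=\ell_{\max}$. Otherwise $\Phi$ has a smallest zero $\sigma>\bar u$, and $\Phi<0$ to its left. Put $\hat\delta=\lambda/(\sigma-\bar u)\in(0,1]$. Convexity gives $\Phi(a)\ge\hat\delta(a-\sigma)$ for $a\ge\sigma$, so $\sigma$ is a cutoff.

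If a withholding type chooses $o$, then
\[
\delta(o)(u-\bar u)=\Phi(u)-U(\bar e,o)\ge\hat\delta(u-\sigma)+\lambda=\hat\delta(u-\bar u).
\]
So $\delta(o)\ge\hat\delta$, and the responder earns at most $-\hat\delta(u-\sigma)-\kappa\hat\delta m=\hat\delta(\sigma-\ell)$ on this type. On the uninformed type she earns at most $\lambda-\kappa\bar m\le\hat\delta(\sigma-\bar\ell)$. Averaging gives $P(\omega)\le\sigma$, and Lemma \ref{fixed} gives $\sigma\ge s^*$.

\subsection{Proof of Proposition \ref{cases}}

\subsubsection{Step 1: The manager in the symmetric model}

The function $H(t)=\Psi(C_2t)$ is continuous and strictly increasing, and $H(0)<0$. Since $M<1/2$ and $L_B<L_G<X$, we have $\bar\ell\le\bar m<X/2\le C_2$. Hence $H(1)>0$. So $H$ has a unique zero $t^*\in(0,1)$, and $s^*=C_2t^*>0$.

Let $\omega_t=\one\{z>t\}$. Every equilibrium cutoff is at least $s^*$, so every equilibrium rule is $\omega_t$ for some $t\in[t^*,1]$. For such $t$, the rule $\omega_t$ has cutoff $C_2t$, and $H(t)\ge0$ says that $P(\omega_t)\le C_2t$. The remaining condition $P(\omega_t)\le\hat s$ is $J(t)\ge0$.

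Suppose $t^*\le t<t'$. Moving from $\omega_t$ to $\omega_{t'}$ removes from the silent pool only errors with $\ell\ge C_2t\ge P(\omega_t)$. Thus $P(\omega_{t'})\le P(\omega_t)$. Since $J$ is continuous and $J(1)>0$, the equilibrium thresholds form an interval $[\underline t,1]$ with $\underline t<1$.

\subsubsection{Step 2: The lender in the symmetric model}

Here $\ell=-u_M$, and $u\ge0$ exactly for false alarms. Thus
\[
\bar\ell=-\alpha M(L_G+L_B)/2,\qquad E[\ell\,\one\{u\ge0\}]=M(X-\alpha L_G)/2 .
\]
Condition \eqref{sign} becomes $p\ge p_0$, in which case Proposition \ref{cons}(a) applies. If $p<p_0$, then $s^*<0$, and $\{u>s^*\}$ contains all false alarms and all sufficiently small undue optimism errors. The last claim follows from Proposition \ref{cons}(c).

\subsubsection{Step 3: The binary model}

The unfavorable error has $u<\bar u<s^*$ and is always disclosed. Full disclosure is an equilibrium outcome. If $v=\omega(e^+)>0$, the largest cutoff of the rule is $u(e^+)$. With this cutoff, \eqref{char} becomes
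\[
p\mu v\,\kappa m(e^+)\le(1-p)(u(e^+)-\bar\ell),\qquad p\mu v\,(\ell(e^+)-\hat s)\le(1-p)\kappa(m_0-\bar m).
\]
Together with $v\le1$, these say $v\le\bar\omega$.

\subsection{Proof of Proposition \ref{cs}}

\subsubsection{Step 1: Parameters other than $\tau$}

Put $k_\theta=(1-\gamma_\theta)y/X$, so that $0<k_G<1<k_B$. Then
\[
\frac{H(t)}{C_2}=(1-p)(t-t_0)-p\int_t^1(\rho z-t)f(z)\,dz,
\]
where
\[
t_0=\frac{\beta M(k_B-k_G)}{1+\alpha(k_B-1)},\qquad \rho=1+\frac{\kappa(k_B-1)}{1+\alpha(k_B-1)} .
\]
The expression $H/C_2$ increases strictly in $t$. For $t<1$ it decreases strictly in $t_0$ and $\rho$. At $t^*$ the integral is positive and $t^*>t_0$, so it also decreases strictly in $p$ there. Hence $t^*$ increases strictly in each of $t_0$, $\rho$, and $p$.

Raising $\gamma_G$ lowers $k_G$, which raises $t_0$ and leaves $\rho$ unchanged. Raising $\gamma_B$ lowers $k_B$. This lowers both $t_0$ and $\rho$, whose derivatives in $k_B$ have the signs of $1-\alpha+\alpha k_G$ and $\kappa$. Raising $y/X$ scales up $k_B$ and $k_G$ together, which raises $\rho$ and, since $\alpha<1$, raises $t_0$. Raising $\kappa$ weakly lowers $\alpha$ and weakly raises $\beta$, so it raises $t_0$ weakly and $\rho$ strictly.

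\subsubsection{Step 2: The bargaining share}

Using $C_2=X/2+\alpha m_0$ and $C_1=C_2+\kappa m_0$, write
\[
H(t)=\alpha m_0\big(I(t)-I(\hat t)\big)+\Big[\frac X2I(t)-(1-p)\kappa\bar m-p\kappa m_0\int_t^1zf(z)\,dz\Big].
\]
The bracket does not depend on $\tau$, and $H(\hat t)=\Gamma$. If $\Gamma>0$, then $t^*<\hat t$ for every $\tau$. Raising $\tau$ then lowers $H$ at the old root and so raises $t^*$. If $\Gamma<0$, the argument reverses. If $\Gamma=0$, then $t^*=\hat t$ for every $\tau$.

Since $\hat t$ does not depend on $\kappa$, we have $\Gamma>0$ for small $\kappa$. Next, the definition of $\hat t$ reads
\[
p\int_{\hat t}^1(z-\hat t)f(z)\,dz=(1-p)(\hat t-\bar m/m_0).
\]
By full support, $\hat t\to1$ as $p\to1$. Since $z\ge(z-\hat t)/(1-\hat t)$ for $z\le1$,
\[
\frac{p}{1-p}\int_{\hat t}^1zf(z)\,dz\ge\frac{\hat t-\bar m/m_0}{1-\hat t}\longrightarrow\infty .
\]
Thus $\Gamma<0$ for $p$ close to one.

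\subsection{Proof of Proposition \ref{hump}}

Write $J(t,\kappa)$ to show the dependence on $\kappa$. For $z\le1$,
\[
\frac{\partial}{\partial\kappa}(C_1z-\hat s)=(1-\tau)m_0z-m_0+\tau\bar m\le-\tau(m_0-\bar m)\le0 .
\]
Hence $J$ increases strictly in $\kappa$. Together with Proposition \ref{cases}(a), this gives
\begin{equation}\label{mono}
t\ge\underline t(\kappa)\ \text{ and }\ \kappa'>\kappa\quad\Longrightarrow\quad J(t,\kappa')>0 .
\end{equation}

Let $\mathcal K=\{\kappa:\underline t(\kappa)=t^*(\kappa)\}$. If $\kappa\in\mathcal K$ and $\kappa'>\kappa$, then $t^*(\kappa')>\underline t(\kappa)$ by Proposition \ref{cs}. By \eqref{mono}, $\kappa'\in\mathcal K$. Put $\bar\kappa=\inf\mathcal K$, or $\bar\kappa=1$ if $\mathcal K$ is empty. Since $V$ has a positive limit as $\kappa\to0$, Proposition \ref{cons}(c) gives $\bar\kappa>0$. Applied at any fixed $\kappa$, it also gives $\bar\kappa<1$ for small $p$.

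If $\kappa<\kappa'<\bar\kappa$, then $\underline t(\kappa')>t^*(\kappa')$, and continuity gives $J(\underline t(\kappa'),\kappa')=0$. By \eqref{mono}, $\underline t(\kappa')<\underline t(\kappa)$. Finally, Proposition \ref{cons}(d) and full support give $\underline t\to1$ as $\kappa\to0$.

\subsection{Proof of Proposition \ref{effort}}

Let $-\lambda$ and $R(e)\ge0$ be the continuation payoffs of the uninformed and informed types. A private change in effort does not change which offers are accepted. Optimal effort therefore satisfies $c'(p^*)=\lambda+E[R]$.

For existence, use the construction in Proposition \ref{main} with $\omega=0$ and $\sigma=\ell_{\max}$. It has $R=0$, and $\lambda>0$ does not depend on $p$. The solution of $c'(p^*)=\lambda$ completes the equilibrium.

In any equilibrium, \eqref{loss} gives $\lambda\ge\kappa\bar m$, which is the lower bound. Total surplus is at most first best and the responder at least breaks even, so $p^*E[R]\le(1-p^*)\lambda$. Hence $p^*c'(p^*)\le\lambda\le\kappa m_0$.

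If $\lambda>\kappa\bar m$, the lower bound is strict. If $\lambda=\kappa\bar m$, then \eqref{loss} forces $\delta=1$ for the uninformed type's offers. Copying such an offer gives type $e$ the payoff $u(e)-\bar\ell$. So $E[R]\ge E[(u-\bar\ell)^+]$, which is positive when $u_{\max}>\bar\ell$. Under that condition, $p^*>p^{FB}$ in both cases. For the manager in the symmetric model, $u_{\max}=C_2>\bar\ell$, as shown in the proof of Proposition \ref{cases}.

\end{document}
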